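# CONIC OPTIMIZATION WITHOUT THE COPOSITIVITY CONDITION: THE NUMBER OF METRIC PROJECTIONS NEEDED FOR SEVERAL EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Arima, Kim, Kojima and Toh reduce a conic optimization problem with copositive constraints to one with a single equality, and solve it by a Newton iteration that makes one metric projection onto the cone per step. We prove that the superlinear convergence of this approach cannot be extended to general equality constraints. We consider deterministic methods that access the cone only through exact projections, on problems with orthonormal data and a primal-dual optimal pair of bounded norm. Suppose that there are $m$ homogeneous equalities in a space of dimension $d$, and that $k=\min\{m,d-m-2\}\ge1$. For $\varepsilon\le k^{-4}/2$, the number of projections needed to enclose the optimal value in an interval of length $\varepsilon$ is $\Theta(k\ln(1/\varepsilon))$. Under copositivity it is $o(\ln(1/\varepsilon))$, uniformly in $m$ and $d$. We also give a method that uses $O(k\ln(1+1/(k\varepsilon)))$ projections for every $\varepsilon\le1$. This order is optimal for $\varepsilon\ge1/k$ and for $\varepsilon\le k^{-4}$, and is within a factor $O(\ln k)$ of optimal in between. The high-accuracy lower bound carries over to a single equality over the intersection of the positive semidefinite cone and an unknown polyhedral cone, when the two are accessed separately.

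**Key words:** *Lagrangian-conic relaxation, copositivity, metric projection, oracle complexity, lower bounds*

**Mathematics Subject Classification:** *90C25, 90C60, 68Q25*

## 1 Introduction

The subject of this paper is the conic optimization problem (COP)

$$\zeta(\mathbb K)=\inf\left\{\langle Q^0,X\rangle \;\middle|\; X\in\mathbb K,\ \langle H^0,X\rangle=1,\ \langle Q^i,X\rangle=0\ (i=1,\dots,m)\right\} \tag{1.1}$$

together with its dual

$$\sup\Big\{z_0\;\Big|\;Q^0+\sum_{i=1}^m z_iQ^i-z_0H^0\in\mathbb K^*\Big\}. \tag{1.2}$$

Here $\mathbb K$ is a closed convex cone in a Euclidean space $\mathbb V$, and $\mathbb K^*$ is its dual cone. Arima, Kim, Kojima and Toh [1] studied this pair under the following assumption.

**Condition (I)** COP (1.1) is feasible, and $H^0,Q^1,\dots,Q^m$ are copositive, that is, they belong to $\mathbb K^*$.

Under this condition they move all homogeneous equalities into the objective with one multiplier $\lambda$. The result is

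$$\eta=\inf\left\{\langle Q,X\rangle \mid X\in\mathbb K,\ \langle H^0,X\rangle=1\right\}, \tag{1.3}$$

where $Q=Q^0+\lambda\sum_{i=1}^mQ^i$. They solve (1.3) by a one-dimensional Newton method, each step of which is one metric projection onto $\mathbb K$.

This method converges superlinearly, and its iteration bound does not involve $m$. We ask whether either property can be obtained without Condition (I), by any method that works with projections onto $\mathbb K$. For deterministic methods, we show that neither can.

### 1.1 The model

Let $\dim\mathbb V=m+n+2$ and put

$$k=\min\{m,n\}.$$

We assume that $H^0,Q^0,Q^1,\dots,Q^m$ are orthonormal. Linearly independent data can be brought to this form, at the cost of rescaling $X$ and changing the objective affinely. For $R\ge2$, let $\mathcal C(R)$ be the class of closed convex cones satisfying the following condition.

**Condition (B)** COPs (1.1) and (1.2) have optimal solutions with the same value, such that the primal solution $X^*$ and the dual slack $Z^*=Q^0+\sum_i z_iQ^i-z_0H^0$ have norm at most $R$.

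A *method* knows $R$, $H^0$ and the $Q^i$, but not $\mathbb K$. It chooses queries $Y^1,Y^2,\ldots\in\mathbb V$ and receives the exact projections $\Pi_{\mathbb K}(Y^j)$. Each query is an arbitrary deterministic function of the earlier answers. After each answer, the method reports an interval, called its *bracket*. The bracket must contain $\zeta(\mathbb K)$ whenever $\mathbb K\in\mathcal C(R)$. Only projections are counted.

We denote by $N(\varepsilon)$ the least number of projections with which some method guarantees a bracket of length at most $\varepsilon$ on $\mathcal C(R)$. This is also the number needed to estimate $\zeta(\mathbb K)$ within $\varepsilon/2$.

### 1.2 Contribution

The benchmark is the copositive case. On cones in $\mathcal C(R)$ that satisfy Condition (I), $N$ Newton steps give a bracket of length $2R(R^{1/N}-1)^N$ (Theorem 2.3). For fixed $R$, therefore,

$$(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)} \tag{1.4}$$

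projections suffice, whatever $m$ and $n$ are. Without Condition (I), and for $k\ge1$, we prove the following.

(a) For every method there is a cone in $\mathcal C(2)$ on which, for all $N\ge1$, the bracket after $N$ projections has length at least
$$2^{-27}k^{-3}e^{-15N/k}.$$
For this cone, both (1.1) and (1.2) are strictly feasible, and $H^0\in\mathbb K^*$ (Theorem 3.5). In particular, one homogeneous equality in dimension four already excludes superlinear convergence of the bracket.

(b) For $0<\varepsilon\le1$,
$$\max\left\{\min\Big\{\frac k3,\frac1{2\varepsilon}\Big\},\ \frac k{15}\ln\frac{2^{-27}}{k^3\varepsilon}\right\}\le N(\varepsilon)\le 9(k+1)\ln\Big(1+\frac{R^2}{(k+1)\varepsilon}\Big)+1. \tag{1.5}$$
For fixed $R$, the two sides have the same order unless $k^{-4}<\varepsilon<1/k$. In that range they differ by a factor $O(\ln k)$ (Theorem 4.3).

(c) Consider (1.3) with $\mathbb K=\mathbb K_1\cap\mathbb K_2$, where $\mathbb K_1$ is the positive semidefinite or doubly nonnegative cone of order $d\ge4$. If $\mathbb K_2$ is a polyhedral cone accessed only through its own projection, then $\Omega(d\ln(1/\varepsilon))$ such projections are needed as $\varepsilon\to0$ (Theorem 5.1).

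Statement (a) is the main result.

### 1.3 Related work

A bisection method for (1.3) was introduced in [5]. The Newton method was proposed in [1, Section 4] and developed into a bracketing method in [6]. Our proof of (1.4) adapts the product estimates that Radzik [12] used for Newton's method in fractional optimization. We include it for comparison.

The lower bound $\Omega(k\ln(1/\varepsilon))$ for convex minimization in $k$ variables is due to Nemirovski and Yudin [10]; see [2] for randomized versions. These results concern local oracles, and a projection is not local. For example, one projection onto a compact convex set minimizes a linear function over that set to any prescribed accuracy [13]. Section 3.1 takes from [10] the idea of nested boxes chosen adaptively. The new ingredients are the simultaneous construction of the cone from the primal and dual sides, and the use of triangles in place of intervals to make the two sides compatible.

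Lower bounds are also known for proximal oracles [14], for linear equations and bilinear saddle-point problems [9, 11], and for nonconvex problems with a projection oracle [15]. They use a dimension that grows with the number of queries. Lemma 4.1 is an adaptation of that technique. In Theorem 3.5 the dimension is fixed and the number of queries is unlimited. We know of no earlier bound of order $k\ln(1/\varepsilon)$ for (1.1) with a projection oracle.

An upper bound $O(k\ln(R/\varepsilon))$ follows from the center-of-gravity method [10], and rates of order $1/N$ are familiar from splitting methods [4]. Lemma 4.2 interpolates between the two. It combines a Douglas–Rachford-type query with the relative-entropy analysis of exponential weights [3].

### 1.4 Paper outline

Section 2 collects basic facts and treats the copositive case. Section 3 proves the main lower bound, and Section 4 completes the proof of (1.5). Section 5 deals with the intersection of two cones. Section 6 lists what remains open.

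## 2 Basic Analysis of Projection Methods

### 2.1 Notation and symbols

Complete $H^0,Q^0,Q^1,\dots,Q^m$ to an orthonormal basis of $\mathbb V$ by vectors $E^1,\dots,E^n$. Let

$$\mathbb M=\operatorname{span}\{H^0,Q^1,\dots,Q^m\},\qquad \mathcal P=H^0+\mathbb M^\perp,\qquad \mathcal D=Q^0+\mathbb M .$$

The primal feasible region is $\mathcal P\cap\mathbb K$, and the set of feasible dual slacks is $\mathcal D\cap\mathbb K^*$. The dual objective value of $Z\in\mathcal D$ is $-\langle H^0,Z\rangle$, and

$$\langle X,Z\rangle=\langle Q^0,X\rangle+\langle H^0,Z\rangle\qquad(X\in\mathcal P,\ Z\in\mathcal D). \tag{2.1}$$

We call $(X,Z)$ the *splitting of $Y$ by $\mathbb K$* if

$$X\in\mathbb K,\qquad Z\in\mathbb K^*,\qquad X-Z=Y,\qquad\langle X,Z\rangle=0.$$

By Moreau's theorem [8], these conditions hold if and only if $X=\Pi_{\mathbb K}(Y)$ and $Z=\Pi_{\mathbb K^*}(-Y)$. Projections onto $\mathbb K^*$ are thus included in our model.

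**Lemma 2.1.** *If $(X,Z)$ and $(X',Z')$ are the splittings of one vector by two closed convex cones, then*
$$\|X-X'\|^2=\|Z-Z'\|^2=-\langle X,Z'\rangle-\langle X',Z\rangle .$$

*Proof.* We have $X-X'=Z-Z'$. Expand $\langle X-X',Z-Z'\rangle$. □

### 2.2 The copositive case

Suppose that $H^0\in\mathbb K^*$ and that $\eta$ in (1.3) is finite. Given $y_j>\eta$, let $(\widehat X,\widehat Z)$ be the splitting of $y_jH^0-Q$ by $\mathbb K$. Then $\widehat X\ne O$, because $Q-y_jH^0\notin\mathbb K^*$, and

$$\|\widehat X\|^2=y_j\langle H^0,\widehat X\rangle-\langle Q,\widehat X\rangle. \tag{2.2}$$

It follows that $\langle H^0,\widehat X\rangle>0$, since otherwise (1.3) would be unbounded along $\widehat X$. The Newton step of [1] is

$$X_j=\widehat X/\langle H^0,\widehat X\rangle,\qquad y_{j+1}=\langle Q,X_j\rangle\in[\eta,y_j).$$

If $y_j=\eta$, then (2.2) forces $\widehat X=O$, and we set $y_{j+1}=y_j$.

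**Lemma 2.2.** *Suppose that $H^0\in\mathbb K^*$ and that (1.3) has an optimal solution $X^*$ with $\|X^*\|\le R$. If $y_0\ge\eta$, then*
$$0\le y_N-\eta\le(y_0-\eta)(R^{1/N}-1)^N\qquad(N\ge1).$$

*Proof.* We may assume that $y_N>\eta$. By (2.2), $\widehat X=(y_j-y_{j+1})X_j/\|X_j\|^2$ at step $j$. For any feasible $X$, the inequality $\langle\widehat Z,X\rangle\ge0$ and the Cauchy–Schwarz inequality give

$$y_{j+1}-\langle Q,X\rangle\le(y_j-y_{j+1})\big(\|X\|/\|X_j\|-1\big).$$

Take $X=X_{j+1}$ for $j\le N-2$ and $X=X^*$ for $j=N-1$. All the left sides are positive. Multiplying the inequalities yields

$$y_N-\eta\le(y_0-y_1)\prod_{j=0}^{N-1}(e^{t_j}-1),$$

where $t_j>0$ and $\sum_jt_j=\ln(\|X^*\|/\|X_0\|)\le\ln R$. The result follows because $t\mapsto\ln(e^t-1)$ is concave and increasing. □

**Theorem 2.3.** *If $\mathbb K\in\mathcal C(R)$ satisfies Condition (I), then $N$ Newton steps with $\lambda=y_0=R$ enclose $\zeta(\mathbb K)$ in an interval of length $2R(R^{1/N}-1)^N$.*

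*Proof.* The coefficients of $Z^*$ in Condition (B) satisfy $z_i\le R$. Hence

$$Q-\zeta(\mathbb K)H^0=Z^*+\sum_{i=1}^m(R-z_i)Q^i\in\mathbb K^*.$$

Thus $\eta=\zeta(\mathbb K)\in[-R,R]$, and $X^*$ is optimal for (1.3). Apply Lemma 2.2. □

## 3 A Lower Bound at High Accuracy

Let $k\ge1$, and fix a method. We answer its queries while enlarging two polyhedral cones $\mathbb I_j$ and $\mathbb J_j$. Every closed convex cone between $\mathbb I_j$ and $\mathbb J_j^*$ will be consistent with the first $j$ answers.

### 3.1 Nested products of simplices

We first describe a process that will be run twice, once on the primal side and once on the dual side. Let

$$(M,r)=\begin{cases}(2,1)&\text{if }k=1,\\ (3,\lfloor k/2\rfloor)&\text{if }k\ge2.\end{cases}$$

Then $r(M-1)\le k$ and $k/3\le r\le k$.

Let $\nu\ge k$. Arrange $r(M-1)$ of the coordinates of $x\in\mathbb R^\nu$ as $x_{pq}$ $(1\le p\le r,\ 1\le q<M)$, and define

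$$b_{pq}(x)=\sqrt r\,x_{pq}\quad(q<M),\qquad b_{pM}(x)=1-\sum_{q<M}b_{pq}(x).$$

Each $b_{pq}$ is affine and $\sqrt{2r}$-Lipschitz. Let $S_0$ be the set on which all $b_{pq}$ are nonnegative and all remaining coordinates lie in $[0,\nu^{-1/2}]$. It is a full-dimensional polytope in $\mathbb R^\nu_+$, and $\|x\|^2\le2$ on $S_0$.

The steps $j=1,2,\dots$ are grouped into stages of length $r$. Write $j=\ell r+j'$ with $\ell\ge0$ and $1\le j'\le r$. We call $\ell$ the stage of $j$, and set

$$\Delta_0=2^{-23}r^{-3},\qquad \Delta_j=144^{-\ell}\Delta_0,\qquad s_j=6^{-\ell},$$

$$c=\frac56-\frac1M,\qquad\gamma_j=c-\frac1{12}+\frac{j'-1}{24r},\qquad\beta_j=\gamma_j\Delta_j,\qquad\beta_0=\Delta_0 .$$

Note that $1/4\le\gamma_j\le1/2$, and that $\gamma_j\ge5/12$ if $M=3$.

The process maintains an $r\times M$ matrix $\theta$, initially zero. At step $j$ it receives a point $x^j\in S_0$. Among the rows not yet changed in the current stage, it finds an entry $(p,q)$ that maximizes $\theta_{pq}-b_{pq}(x^j)$. It then increases $\theta_{pq}$ by $5s_j/6$. With the updated matrix, define

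$$\delta_j(x)=\max_{p,q}\{\theta_{pq}-b_{pq}(x)\},\qquad S_j=\{x\in S_0:\delta_j(x)\le0\},$$

$$\phi_j(x)=\Delta_j\Big(\frac{\delta_j(x)}{s_j}-\gamma_j\Big),\qquad\phi_0\equiv-\Delta_0 .$$

At the start of stage $\ell$, every row of $\theta$ sums to $1-6^{-\ell}$. Hence $S_0\supset S_1\supset\cdots$ are nonempty polytopes. Each $\phi_j$ is a maximum of finitely many affine functions, which we call its *pieces*.

**Lemma 3.1.** *The following assertions hold for every sequence of received points.*

(i) *For $i\ge j\ge0$, we have $\phi_j\le-\beta_j$ and $\phi_i\le\beta_j$ on $S_j$.*

(ii) *For $j\ge1$, we have $\phi_j\le\phi_{j-1}+85\Delta_j$ on $S_0$.*

(iii) *If $i\ge j\ge1$ and $\|x-x^j\|\le32\sqrt{\Delta_j}$, then $\phi_j(x)\ge\max\{\phi_i(x),\Delta_j/24\}$.*

*Proof.* Write $s=s_j$. The factor $\Delta_j/s_j$ is divided by 24 from one stage to the next. Therefore

$$\phi_i\le\frac{\Delta_j}{24s}\max\{\delta_i,0\}\quad\text{if }i\text{ belongs to a later stage than }j. \tag{3.1}$$

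(i) The first inequality is immediate, and it implies the second when $i=j$. For $j=0$, the second follows from $\delta_i\le1$ on $S_0$.

Suppose that $i>j\ge1$ are in the same stage. Then $r\ge2$, so $M=3$. On $S_j$ we have $\delta_i\le5s/6$, and hence $\phi_i\le(5/6-5/12)\Delta_j\le\beta_j$.

If $i$ is in a later stage, then $\delta_i\le s$ on $S_j$, and (3.1) gives $\phi_i\le\Delta_j/24\le\beta_j$.

(ii) For $j=1$, use $\phi_1\le\Delta_0$ on $S_0$. For $j\ge2$ we have $\delta_j\le\delta_{j-1}+s$. If $j-1$ and $j$ are in the same stage, this gives $\phi_j\le\phi_{j-1}+\Delta_j$.

Otherwise $j$ begins a stage. The row sums of $\theta$ then show that $\delta_{j-1}\ge-s/2$. Moreover, $\phi_{j-1}\ge24\Delta_j(\delta_{j-1}/s-3)$. Thus

$$\phi_j-\phi_{j-1}\le\Delta_j\big(73-23\delta_{j-1}/s\big)\le85\Delta_j .$$

(iii) Just before step $j$, each eligible row of $\theta-b(x^j)$ sums to $-s$. The selected entry is therefore at least $-s/M$, and

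$$\delta_j(x^j)=(c+w)s\quad\text{for some }w\ge0 .$$

Every entry increased later in the same stage was eligible at step $j$. By the maximality of the choice, $\delta_i(x^j)=\delta_j(x^j)$ for all $i\ge j$ in that stage. After the stage ends, no entry grows by more than $s/6$ in total. So $\delta_i(x^j)\le\delta_j(x^j)+s/6$ for every $i\ge j$.

Passing from $x^j$ to $x$ changes each $\delta_i$ by at most $32\sqrt{2r\Delta_j}\le s/(64r)$. Since $c-\gamma_j\ge1/24+1/(24r)$, we obtain

$$\phi_j(x)\ge(w+1/24)\Delta_j .$$

For $i>j$ in the same stage,

$$\phi_j(x)-\phi_i(x)\ge\Big(\frac1{24r}-\frac2{64r}\Big)\Delta_j>0.$$

For $i$ in a later stage, $\delta_i(x)\le(w+1)s$. Then (3.1) gives $\phi_i(x)\le(w+1)\Delta_j/24\le\phi_j(x)$. □

**Remark 3.1.** Suppose that the increment were $\alpha s_j$ for some $\alpha<1$. The proof of (i) requires $\gamma_j$ to be about $\alpha/2$ or more, and that of (iii) requires $\gamma_j<\alpha-1/M$. For intervals, where $M=2$, these demands conflict. Triangles allow a stage to contain $r$ steps on the same scale, and this produces the factor $k$ in the lower bound.

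### 3.2 Inner and outer cones

We run one copy of the process in $\mathbb R^n$, with sets $S_j$ and functions $\phi_j$. We run a second copy in $\mathbb R^m$, and denote its sets and functions by $T_j$ and $\psi_j$.

For affine functions $u(z)=u_0+\sum_{i=1}^m u_iz_i$ and $v(x)=v_0+\sum_{i=1}^n v_ix_i$, write

$$X(h,x,u)=h\Big(H^0+\sum_{i=1}^nx_iE^i\Big)+u_0Q^0+\sum_{i=1}^mu_iQ^i,$$

$$Z(\mu,z,v)=\mu\Big(Q^0+\sum_{i=1}^mz_iQ^i\Big)+v_0H^0+\sum_{i=1}^nv_iE^i .$$

Then

$$\langle X(h,x,u),Z(\mu,z,v)\rangle=h\,v(x)+\mu\,u(z). \tag{3.2}$$

If $u$ is constant, then $X(1,x,u)$ lies in $\mathcal P$ and has objective value $u$. If $v$ is constant, then $Z(1,z,v)$ lies in $\mathcal D$ and has objective value $-v$. For $j\ge0$, define

$$\begin{aligned}
\mathcal X&=\{X(0,0,u):u\ge0\text{ on }T_0\},&\qquad\mathcal X_j&=\{X(1,x,u):x\in S_j,\ -u\text{ is a piece of }\psi_j\},\\
\mathcal Z&=\{Z(0,0,v):v\ge0\text{ on }S_0\},&\mathcal Z_j&=\{Z(1,z,v):z\in T_j,\ -v\text{ is a piece of }\phi_j\}.
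\end{aligned}$$

Each of these sets generates a polyhedral convex cone. Let

$$\mathbb I_0=\mathcal X+\operatorname{cone}\mathcal X_0,\qquad\mathbb J_0=\mathcal Z+\operatorname{cone}\mathcal Z_0 .$$

The definitions are symmetric between the primal and dual sides, so every statement below has a mirror image.

**Lemma 3.2.**

(i) *Every vector of $\mathcal Z^*$ has the form $X(h,x,u)$ with $h\ge0$ and $x\in S_0$. Such a vector has a nonnegative inner product with every member of $\mathcal Z_j$ if and only if $u\ge h\phi_j(x)$ on $T_j$.*

(ii) *For all $i,j\ge0$, we have $\langle X,Z\rangle\ge0$ whenever $X\in\mathcal X\cup\mathcal X_i$ and $Z\in\mathcal Z\cup\mathcal Z_j$.*

(iii) *Let $\mathbb K$ be a closed convex cone with $\mathbb I_0\subset\mathbb K\subset\mathbb J_0^*$. Then $\mathbb K\in\mathcal C(2)$, $H^0\in\mathbb K^*$ and $|\zeta(\mathbb K)|\le\Delta_0$. Both (1.1) and (1.2) are strictly feasible.*

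*Proof.* (i) The first statement is the bipolar theorem for the closed convex cone generated by $\{1\}\times S_0$. The second follows from (3.2).

(ii) If $X\in\mathcal X$ or $Z\in\mathcal Z$, this is clear from (3.2). Otherwise the inner product is at least $-\phi_j(x)-\psi_i(z)$ for some $x\in S_i$ and $z\in T_j$. By symmetry, assume that $i\ge j$. Lemma 3.1(i) gives $\phi_j(x)\le-\beta_j$ and $\psi_i(z)\le\beta_j$.

(iii) The cone $\mathbb I_0$ contains $X(h,x,u)$ whenever $h\ge0$, $x\in S_0$ and $u\ge h\Delta_0$ on $T_0$. Thus $\zeta(\mathbb K)\le\Delta_0$. Also, for $x$ in the interior of $S_0$, the feasible point $X(1,x,1)$ is interior to $\mathbb K$. By symmetry, (1.2) is strictly feasible and has value at least $-\Delta_0$.

By the conic duality theorem, both problems attain their optimal values, and these values agree. By (i), an optimal solution has the form $X(1,x,\zeta(\mathbb K))$ with $x\in S_0$. Its squared norm is at most $3+\Delta_0^2\le4$, and the same holds on the dual side. Finally, $H^0\in\mathcal Z\subset\mathbb K^*$. □

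### 3.3 Answering the queries

Suppose that the method submits $Y^j$. Let $(\widetilde X,\widetilde Z)$ be its splitting by $\mathbb J_{j-1}^*$, and let $(\widehat X,\widehat Z)$ be its splitting by $\mathbb I_{j-1}$. By Lemma 3.2(i) and its mirror image,

$$\widetilde X=X(\tilde h,\tilde x,\tilde u),\qquad\widehat Z=Z(\hat\mu,\hat z,\hat v),$$

with $\tilde h,\hat\mu\ge0$, $\tilde x\in S_0$ and $\hat z\in T_0$. There are two cases.

*Primal step* ($\tilde h\ge\hat\mu$). Give $\tilde x$ to the first process and an arbitrary point of $T_0$ to the second. Put $\mathbb J_j=\mathbb J_{j-1}+\operatorname{cone}\mathcal Z_j$. Let $(X^j,Z^j)$ be the splitting of $Y^j$ by $\mathbb J_j^*$, and put

$$\mathbb I_j=\mathbb I_{j-1}+\operatorname{cone}\mathcal X_j+\mathbb R_+X^j.$$

*Dual step* ($\tilde h<\hat\mu$). Give $\hat z$ to the second process and an arbitrary point of $S_0$ to the first. Put $\mathbb I_j=\mathbb I_{j-1}+\operatorname{cone}\mathcal X_j$. Let $(X^j,Z^j)$ be the splitting of $Y^j$ by $\mathbb I_j$, and put

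$$\mathbb J_j=\mathbb J_{j-1}+\operatorname{cone}\mathcal Z_j+\mathbb R_+Z^j.$$

In both cases the answer is $X^j$. The cones $\mathbb I_j$ and $\mathbb J_j$ are polyhedral, and

$$X^j\in\mathbb I_j,\qquad Z^j\in\mathbb J_j,\qquad X^j-Z^j=Y^j,\qquad\langle X^j,Z^j\rangle=0. \tag{3.3}$$

The next lemma shows that the answer in a primal step is compatible with every later set $\mathcal Z_i$, whatever the later queries are.

**Lemma 3.3.** *Suppose that $\mathbb I_{j-1}\subset\mathbb J_{j-1}^*$ and that step $j$ is primal. Write $X^j=X(h,x,u)$ with $h\ge0$ and $x\in S_0$. Then*
$$u(z)\ge h\max\{\phi_i(x),\Delta_j/24\}\qquad(z\in T_j,\ i\ge j).$$

*Proof.* Since $X^j\in\mathbb J_j^*$, we have $u\ge h\phi_j(x)$ on $T_j$. By Lemma 3.1(iii), it suffices to prove that either $h=0$ or $\|x-\tilde x\|\le32\sqrt{\Delta_j}$.

We first bound $\langle Q^0,\widetilde Z\rangle$. The hypothesis gives $\langle\widehat X,\widetilde Z\rangle\ge0$. By Lemma 3.2(i) with index 0 and its mirror image, $\tilde u\ge-\tilde h\Delta_0$ on $T_0$ and $\hat v\ge-\hat\mu\Delta_0$ on $S_0$. Lemma 2.1 and (3.2) now yield

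$$\|\widetilde Z-\widehat Z\|^2\le-\langle\widetilde X,\widehat Z\rangle\le2\Delta_0\tilde h\hat\mu\le\tilde h^2 .$$

Hence $\langle Q^0,\widetilde Z\rangle\le\hat\mu+\tilde h\le2\tilde h$.

Next we claim that

$$\widetilde X+85\Delta_j\tilde h\,Q^0=X(\tilde h,\tilde x,\tilde u+85\Delta_j\tilde h)\in\mathbb J_j^* . \tag{3.4}$$

This vector lies in $\mathbb J_{j-1}^*$, because $Q^0\in\mathcal X\subset\mathbb J_{j-1}^*$. On $T_j\subset T_{j-1}$ we have $\tilde u\ge\tilde h\phi_{j-1}(\tilde x)$. By Lemma 3.1(ii), it follows that $\tilde u+85\Delta_j\tilde h\ge\tilde h\phi_j(\tilde x)$ on $T_j$. This proves (3.4).

Let $\rho=\|X^j-\widetilde X\|=\|Z^j-\widetilde Z\|$. We have $\langle X^j,\widetilde Z\rangle\ge0$, since $\widetilde Z\in\mathbb J_{j-1}\subset\mathbb J_j$. By Lemma 2.1 and (3.4),

$$\rho^2\le-\langle\widetilde X,Z^j\rangle\le85\Delta_j\tilde h\,\langle Q^0,Z^j\rangle\le85\Delta_j\tilde h\,(2\tilde h+\rho).$$

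If $\tilde h=0$, then $\rho=0$ and $h=0$.

Otherwise $\tau=\rho/\tilde h$ satisfies $\tau^2\le85\Delta_j(2+\tau)$. Since $255\Delta_j<1$, this forces $\tau<1$, and then $\tau\le16\sqrt{\Delta_j}\le1/8$. Now $h\ge(1-\tau)\tilde h>0$, and

$$h\|x-\tilde x\|\le\|hx-\tilde h\tilde x\|+|h-\tilde h|\,\|\tilde x\|\le\sqrt3\,\rho .$$

Therefore $\|x-\tilde x\|\le\sqrt3\,\tau/(1-\tau)\le2\tau\le32\sqrt{\Delta_j}$. □

**Lemma 3.4.** *For every $N\ge0$, we have $\mathbb I_N\subset\mathbb J_N^*$. For $N\ge1$,*
$$\zeta(\mathbb J_N^*)\le-\Delta_N/24,\qquad\zeta(\mathbb I_N)\ge\Delta_N/24 .$$

*Proof.* The cone $\mathbb I_N$ is generated by $\mathcal X,\mathcal X_0,\dots,\mathcal X_N$ and the vectors $X^j$ of the primal steps $j\le N$. The cone $\mathbb J_N$ is generated by $\mathcal Z,\mathcal Z_0,\dots,\mathcal Z_N$ and the vectors $Z^j$ of the dual steps $j\le N$.

We show by induction on $N$ that all inner products between these two families of generators are nonnegative. The induction hypothesis makes Lemma 3.3 and its mirror image available for all $j\le N$. Lemma 3.2(ii) covers the pairs that involve no $X^j$ or $Z^j$, including the case $N=0$. By symmetry, it remains to consider the vector $X^j$ of a primal step. Its inner product is nonnegative with:

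- the generators of $\mathbb J_j$, because $X^j\in\mathbb J_j^*$;
- the members of $\mathcal Z_i$ for $i>j$, by Lemmas 3.3 and 3.2(i);
- the vector $Z^i$ of a dual step $i>j$, because $Z^i\in\mathbb I_i^*$ and $X^j\in\mathbb I_i$.

This proves the inclusion.

Choose $z\in T_N$ and put $Z=Z(1,z,-\Delta_N/24)\in\mathcal D$. Its inner products with the members of $\mathcal X$ are nonnegative. For $j\le N$, its inner product with a member of $\mathcal X_j$ is at least

$$-\psi_j(z)-\Delta_N/24\ge\beta_j-\Delta_N/24\ge0.$$

Its inner product with the vector $X^j$ of a primal step is $u(z)-h\Delta_N/24$, which is nonnegative by Lemma 3.3. Hence $Z\in\mathbb I_N^*$, and weak duality gives $\zeta(\mathbb I_N)\ge\Delta_N/24$.

By symmetry, $X(1,x,-\Delta_N/24)\in\mathcal P\cap\mathbb J_N^*$ for $x\in S_N$. This gives the other inequality. □

We can now state the main result.

**Theorem 3.5.** *Let $k\ge1$ and fix a method. There are a cone $\mathbb K_\infty$ and polyhedral cones $\mathbb K_N^+,\mathbb K_N^-$ $(N\ge1)$ with the following properties.*

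(i) *Each of these cones belongs to $\mathcal C(2)$, has $H^0$ in its dual cone, and makes (1.1) and (1.2) strictly feasible.*

(ii) *The method receives the same first $N$ answers on $\mathbb K_\infty$, $\mathbb K_N^+$ and $\mathbb K_N^-$.*

(iii) $\zeta(\mathbb K_N^+)-\zeta(\mathbb K_N^-)\ge2^{-27}k^{-3}e^{-15N/k}$.

*Consequently, for every $N\ge1$, the bracket reported on $\mathbb K_\infty$ after $N$ projections has length at least $2^{-27}k^{-3}e^{-15N/k}$.*

*Proof.* Take $\mathbb K_N^+=\mathbb I_N$ and $\mathbb K_N^-=\mathbb J_N^*$, and let $\mathbb K_\infty$ be the closure of $\bigcup_N\mathbb I_N$. By Lemma 3.4,

$$\mathbb I_0\subset\mathbb I_N\subset\mathbb K_\infty\subset\mathbb J_N^*\subset\mathbb J_0^*.$$

Assertion (i) follows from Lemma 3.2(iii). By (3.3), for $j\le N$ the pair $(X^j,Z^j)$ is the splitting of $Y^j$ by every closed convex cone between $\mathbb I_N$ and $\mathbb J_N^*$. This proves (ii).

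The stage of $N$ is at most $N/r\le3N/k$, and $3\ln144<15$. Hence $\Delta_N/12\ge2^{-27}k^{-3}e^{-15N/k}$, and Lemma 3.4 gives (iii). A bracket must contain both values in (iii), which proves the last statement. □

**Remark 3.2.** We may enlarge $\mathbb V$ by new orthonormal constraint vectors and leave the cones unchanged. The new vectors are copositive, and the optimal values and the information given by a projection are unaffected. Starting from $m=n=1$, we see that a single noncopositive equality among arbitrarily many copositive ones excludes superlinear convergence of the bracket.

## 4 Bounds for All Accuracies

### 4.1 A lower bound at low accuracy

**Lemma 4.1.** *If $1\le N\le k/3$, then no method guarantees a bracket shorter than $1/(2N)$ on $\mathcal C(2)$ with $N$ projections.*

*Proof.* We choose orthonormal vectors $e_1,\dots,e_{2N}$ in the span of $E^1,\dots,E^n$, and $f_1,\dots,f_{2N}$ in the span of $Q^1,\dots,Q^m$. Those with index $j$ or $2N+1-j$ are chosen after $Y^j$ is submitted, and are taken orthogonal to $Y^1,\dots,Y^j$. This is possible because $3j\le k$.

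Let $a=(4N)^{-1/2}$ and $\sigma\in\{1,-1\}$. Put $\sigma_N=\sigma$, and $\sigma_i=1$ for $i\ne N$. Let $\mathbb K_\sigma$ be the linear span of the mutually orthogonal vectors

$$G_0=H^0+a(e_1-f_1),\qquad G_{2N}=e_{2N}+f_{2N}+aQ^0,$$

$$G_i=e_i+f_i+\sigma_i(e_{i+1}-f_{i+1})\qquad(1\le i<2N).$$

The query $Y^j$ is orthogonal to $G_i$ for $j\le i\le2N-j$. The other $G_i$ are already determined when $Y^j$ is answered, and they do not involve $\sigma$. Thus the first $N$ answers are well defined and independent of $\sigma$.

Put $a_i=a$ for $i\le N$ and $a_i=\sigma a$ for $i>N$. Direct computation gives

$$X^*=G_0+\sum_{i=1}^{2N}a_iG_i=H^0+\sigma a^2Q^0+2\sum_{i=1}^{2N}a_ie_i\in\mathcal P\cap\mathbb K_\sigma,$$

$$Z^*=Q^0-\sigma a^2H^0-\sigma\sum_{i=1}^{2N}a_if_i\in\mathcal D\cap\mathbb K_\sigma^\perp .$$

Both vectors have norm at most 2 and objective value $\sigma a^2$. Hence $\mathbb K_\sigma\in\mathcal C(2)$ and $\zeta(\mathbb K_\sigma)=\sigma/(4N)$. □

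### 4.2 A primal-dual centroid method

We use the following fact [7, Lemma 5.12]: a closed half-space containing the centroid of a log-concave probability density has probability at least $1/e$.

Put $\alpha=R^2/((k+1)\varepsilon)$. Choose $t>0$ with $t^2=1+\alpha$ if $m\le n$, and with $t^{-2}=1+\alpha$ otherwise. Decompose $W\in\mathbb V$ as $W_1+W_2$, where $W_1\in\mathbb M^\perp$ and $W_2\in\mathbb M$, and let

$$X_W=H^0+tW_1\in\mathcal P,\qquad Z_W=Q^0+W_2/t\in\mathcal D .$$

Let $F_0$ be the centered Gaussian density on $\mathbb V$ with independent coordinates, of variance

$$\varepsilon+\frac{R^2}{t^2(n+1)}\ \text{ on }\mathbb M^\perp,\qquad\varepsilon+\frac{R^2t^2}{m+1}\ \text{ on }\mathbb M .$$

At step $j$, the method takes the centroid $C_j$ of $F_{j-1}$. With one projection it obtains the splitting $(A_j,B_j)$ of $X_{C_j}/t-tZ_{C_j}$ by $\mathbb K$. It sets

$$D_j=A_j-X_{C_j}/t=B_j-tZ_{C_j}.$$

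If $D_j=O$, it keeps $F_j=F_{j-1}$. Otherwise it sets

$$F_j(W)=F_{j-1}(W)\,e^{-\max\{0,\,1-\tau_j(W)\}},\qquad\tau_j(W)=\frac{\langle D_j,W-C_j\rangle}{\sqrt\varepsilon\,\|D_j\|}.$$

Every $F_j$ is log-concave. After $N$ steps, the method reports the interval with end points

$$\underline\zeta=\min\{\langle Q^0,X\rangle\mid X\in\mathcal P,\ \|X\|\le R,\ \langle X,B_j\rangle\ge0\ (j\le N)\},$$

$$\overline\zeta=\max\{-\langle H^0,Z\rangle\mid Z\in\mathcal D,\ \|Z\|\le R,\ \langle A_j,Z\rangle\ge0\ (j\le N)\}.$$

The vectors $X^*$ and $Z^*$ of Condition (B) are feasible for these two problems. So $\underline\zeta\le\zeta(\mathbb K)\le\overline\zeta$.

**Lemma 4.2.** *If $\mathbb K\in\mathcal C(R)$ and $N>9(k+1)\ln(1+\alpha)$, then $\overline\zeta-\underline\zeta<\varepsilon$.*

*Proof.* Suppose that $\overline\zeta-\underline\zeta\ge\varepsilon$. Choose $W$ so that $X_W$ and $Z_W$ attain the two end points. Then $\|W_1\|\le R/t$ and $\|W_2\|\le Rt$. By (2.1), $\langle X_W,Z_W\rangle\le-\varepsilon$. For each $j\le N$,

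$$\begin{aligned}
-\varepsilon&\ge\langle X_W/t-A_j,\ tZ_W-B_j\rangle\\
&=\langle(W-C_j)_1-D_j,\ (W-C_j)_2-D_j\rangle=\|D_j\|^2-\langle D_j,W-C_j\rangle .
\end{aligned}$$

Hence $D_j\ne O$. Since $\varepsilon+\|D_j\|^2\ge2\sqrt\varepsilon\|D_j\|$, we also have $\tau_j(W)\ge2$.

We estimate $\int F_N$ in two ways. The half-space $\{\tau_j\le0\}$ carries at least a fraction $1/e$ of the mass of $F_{j-1}$, and $F_j\le F_{j-1}/e$ there. Thus

$$\ln\int F_N\le N\ln(1-e^{-1}+e^{-2})\le-0.26N. \tag{4.1}$$

Let $\pi$ be the Gaussian density with mean $W$ and covariance $\varepsilon I$. Under $\pi$, each $\tau_j$ is normal with variance 1 and mean at least 2. For a standard normal variable $g$, the expectation of $\max\{0,g-1\}$ is $0.0833\ldots$. Jensen's inequality therefore gives

$$\ln\int F_N\ge\int\pi\ln\frac{F_N}\pi\ge-\int\pi\ln\frac\pi{F_0}-0.09N. \tag{4.2}$$

By the formula for the relative entropy of two Gaussians and the choice of variances,

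$$2\int\pi\ln\frac\pi{F_0}\le(n+1)\ln\Big(1+\frac{R^2}{t^2(n+1)\varepsilon}\Big)+(m+1)\ln\Big(1+\frac{R^2t^2}{(m+1)\varepsilon}\Big).$$

Assume that $m\le n$; the other case is symmetric. The first term is at most

$$\frac{R^2}{t^2\varepsilon}=\frac{(k+1)\alpha}{1+\alpha}\le(k+1)\ln(1+\alpha).$$

The second term equals $(k+1)\ln(1+\alpha+\alpha^2)$, which is at most $2(k+1)\ln(1+\alpha)$. Now (4.1) and (4.2) give $0.17N\le1.5(k+1)\ln(1+\alpha)$. This contradicts the assumption on $N$. □

Combining the two lemmas with Theorem 3.5 gives the following.

**Theorem 4.3.** *Let $k\ge1$, $R\ge2$ and $0<\varepsilon\le1$. Then (1.5) holds. If $\varepsilon\ge1/k$ or $\varepsilon\le k^{-4}$, then*
$$N(\varepsilon)=\Theta\Big(k\ln\Big(1+\frac1{k\varepsilon}\Big)\Big).$$
*For the remaining values of $\varepsilon$, we have $k/3\le N(\varepsilon)=O(k\ln k)$. The implied constants depend only on $R$.*

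*Proof.* The lines spanned by $H^0\pm Q^0$ belong to $\mathcal C(2)$ and have optimal values $\pm1$. Hence $N(\varepsilon)\ge1$. The three bounds in (1.5) now follow from Lemma 4.1, Theorem 3.5 and Lemma 4.2. The upper bound has the stated order for every $\varepsilon\le1$.

If $\varepsilon\ge1/k$, then $N(\varepsilon)\ge1/(3\varepsilon)\ge(k/3)\ln(1+1/(k\varepsilon))$.

If $\varepsilon\le1/k$, then $N(\varepsilon)\ge k/3$. If moreover $\varepsilon\le k^{-4}$, then

$$N(\varepsilon)\ge\frac k{15}\Big(\frac14\ln\frac1\varepsilon-27\ln2\Big).$$

Together these two inequalities give $N(\varepsilon)=\Omega(k(1+\ln(1/\varepsilon)))$, which is at least the stated order. □

## 5 Application to the Intersection of Two Cones

In the applications of [1, Remark 4.1] and [6], the cone in (1.3) is an intersection $\mathbb K_1\cap\mathbb K_2$ of a semidefinite cone and a polyhedral cone. An inner iteration approximates its projection from the projections onto $\mathbb K_1$ and $\mathbb K_2$. We show that, when $\mathbb K_2$ is a black box, the superlinear bound on the outer iterations cannot carry over to the total number of projections.

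**Theorem 5.1.** *Let $d\ge4$ and $k=\lfloor d/2\rfloor-1$. Let $\mathbb K_1$ be the cone of positive semidefinite matrices, or of doubly nonnegative matrices, of order $d$. There are orthonormal matrices $H^0\in\mathbb K_1^*$ and $Q^0$ with the following property. For every deterministic algorithm that knows $\mathbb K_1$ and accesses $\mathbb K_2$ through $N\ge1$ projections, there are two polyhedral cones $\mathbb K_2$ that give the same answers, and for which the problems*
$$\min\{\langle Q^0,X\rangle\mid X\in\mathbb K_1\cap\mathbb K_2,\ \langle H^0,X\rangle=1\} \tag{5.1}$$
*have optimal solutions of norm at most 2 and optimal values at least $2^{-27}k^{-3}e^{-15N/k}$ apart.*

*Proof.* Take $m=k$ and $n=d-2-k\ge k$. Identify $\mathbb V$ with the space of diagonal matrices by sending the orthonormal basis

$$(H^0+Q^0)/\sqrt2,\quad(H^0-Q^0)/\sqrt2,\quad E^1,\dots,E^n,\quad-Q^1,\dots,-Q^m$$

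to the diagonal matrix units. Then $H^0\in\mathbb K_1^*$. The matrix $X(1,x,u)$ lies in $\mathbb K_1$ if and only if $|u_0|\le1$, $x\ge0$ and $u_1,\dots,u_m\le0$.

For a cone of diagonal matrices, the projection of a symmetric matrix is the projection of its diagonal part. We may therefore apply the construction of Section 3 to the algorithm, and take $\mathbb K_2=\mathbb K_N^\pm$.

Write $\zeta=\zeta(\mathbb K_2)$. By Lemma 3.2, COPs (1.1) and (1.2) over $\mathbb K_2$ have optimal solutions $X^*=X(1,x^*,\zeta)$ and $Z^*=Z(1,z^*,-\zeta)$, where $|\zeta|\le1$, $x^*\in S_0\subset\mathbb R^n_+$ and $z^*\in T_0\subset\mathbb R^m_+$. Thus $X^*$ is feasible for (5.1). Any feasible point $X=X(1,x,u)$ of (5.1) satisfies

$$0\le\langle X,Z^*\rangle=-\zeta+u_0+\sum_{i=1}^mu_iz_i^*\le\langle Q^0,X\rangle-\zeta .$$

So $X^*$ is optimal for (5.1), with value $\zeta$. Theorem 3.5 completes the proof. □

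By Lemma 2.2, on these same problems the number of projections onto $\mathbb K_1\cap\mathbb K_2$ needed by the Newton method is bounded by (1.4), independently of $d$.

## 6 Concluding Remarks

The reduction to a single equality in [1] changes the complexity of the problem. For fixed $k\ge1$ and $R$, and small $\varepsilon$, Condition (I) lowers the number of projections that a deterministic method needs by a factor of order at least $k\ln\ln(1/\varepsilon)$. Without it, no such method improves at high accuracy on the order of a cutting-plane method in the smaller of the primal and dual spaces.

The lower bounds treat the cone, or the factor $\mathbb K_2$ in Section 5, as a black box. They do not limit algorithms that use an explicit description of it. The upper bound counts only projections and ignores the cost of computing centroids.

We leave two questions open. One is the exact order of $N(\varepsilon)$ for $k^{-4}<\varepsilon<1/k$. The other is whether the order $k\ln(1/\varepsilon)$ is also necessary for randomized methods, since the cones of Section 3 depend on the queries.
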